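# Finite-size accuracy of the eigenvalue density formula for structured random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadian, Fumarola and Miller found the large-$N$ eigenvalue density of $N\times N$ matrices $A=M+LJR$, where $J$ is random and $M,L,R$ are deterministic and obey norm bounds. We determine the accuracy of their formula at finite $N$, uniformly over all $M$ and all invertible $L,R$, with no norm bounds. We assume that the entries of $\sqrt N J$ are independent and standardized, have $4+\epsilon$ moments, and obey a power-law small-ball bound, as they do when their densities are bounded. For complex entries with $\mathbb E J_{ij}^2=0$, the formula gives the mean of any smoothed eigenvalue count $\sum_i f(\lambda_i)$ to within $C\|\nabla^2f\|_1$, with $C$ independent of $N$. The mean absolute error for a single sample is at most $C\sqrt{\ln N}\,\|\nabla^2f\|_1$. For real entries it is at most $C\ln N\,\|\nabla^2f\|_1$. All three orders are optimal. For complex Gaussian $J$ we also find the mean density exactly, by inserting independent exponential weights in the formula.

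## I. Introduction

Models of neural circuits and ecological communities usually specify the connectivity only in distribution. Its mean is often strongly nonnormal, and its fluctuations vary from one unit to another. Ahmadian, Fumarola and Miller [1] described such networks by the ensemble $A=M+LJR$ and computed its eigenvalue density by summing non-crossing diagrams, extending Refs. [2,3].

Their result concerns the limit $N\to\infty$. It assumes bounds on the normalized Frobenius norms of $M$, $L$, $R$ and $L^{-1}MR^{-1}$, and on the operator norm of $(LR)^{-1}$. The formula makes sense at finite $N$, but they advise discarding its finite-size terms. They nevertheless observed that these terms predict the outlying eigenvalues of the Rajan–Abbott network [4] rather well.

Rigorous limit theorems follow from Śniady's regularization theorem [5] and the universality theorem of Tao and Vu [6]. The additive limit was analyzed by Zhong [7]. Vogel and Zeitouni [8] treated small noise, and Han and Song [9] recently treated general variance profiles with a diagonal mean. These are results at the global scale.

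Local laws give much smaller errors, of $N^{o(1)}$ eigenvalues at best. They are known for the circular law [10–12], for products $TJ$ [13], and for centered correlated matrices [14]. Spectral edges of bounded additive deformations are treated in Ref. [15]. All of these restrict the deterministic data. For $M=0$ and $L=R=\mathbf 1$, terms of order one are also known [16,17]. Exact Gaussian densities have been found for normal $M$ and for special nonnormal examples [18,19].

Here we show that the finite-$N$ formula of Ref. [1] has an error bounded independently of $M$, $L$ and $R$, and we find the optimal dependence of that bound on $N$. The estimates apply in the bulk, at edges and among outliers, and at every spatial scale. To our knowledge, no bound of this precision was known for general $M,L,R$. We require $4+\epsilon$ moments and exclude atoms in the distribution of $J$. The latter restriction is unavoidable for a uniform result.

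The proof reveals one column at a time, as in work on random determinants [20]. It moves a spectral parameter along with the matrix, an idea familiar from the barrier method [21] and the method of characteristics [22]. Its last stage compares the determinant with its second moment, a comparison that Ref. [9] carries out to order $o(N)$ by other means. The main new point is a cancellation which removes the logarithmic bias that would otherwise accumulate.

Section II states the results. Sections III and IV derive the Gaussian formula and the general bounds, and Sec. V treats the examples. An estimate on quadratic forms is proved in the Appendix.

## II. Summary of results

Let $A=M+LJR$, where $M$ is any complex $N\times N$ matrix and $L,R$ are invertible. We assume that the variables $\xi=\sqrt N J_{ij}$ are independent and that, for some $\epsilon\in(0,1]$ and $C_0$, each satisfies

$$
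\mathbb E\xi=0,\quad \mathbb E|\xi|^2=1,\quad \mathbb E|\xi|^{4+\epsilon}\le C_0,\quad \sup_{w\in\mathbb C}\mathbb P(|\xi-w|\le\eta)\le C_0\eta^\epsilon\quad(\eta>0). \tag{2.1}
$$

The last condition holds for a bounded density on $\mathbb R$ or $\mathbb C$. We call $J$ *proper* if also $\mathbb E\xi^2=0$ for every entry.

The constants $C,c>0$ and those implicit in $O(\cdot)$ depend only on $\epsilon$ and $C_0$, and may change between lines. We write $\mathrm{tr}=N^{-1}\mathrm{Tr}$ and $x_+=\max(x,0)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the unnormalized Hilbert–Schmidt norm.

### A. Spectral density

Let $s_1(z)\le\dots\le s_N(z)$ be the singular values of $M_z=L^{-1}(z-M)R^{-1}$, and define

$$
\varphi(z)=\max_{g\ge0}\left[\mathrm{tr}\ln(M_zM_z^\dagger+g^2)-g^2\right],\qquad \rho=\frac1{4\pi}\nabla^2\varphi. \tag{2.2}
$$

The equation $\mathrm{tr}(M_zM_z^\dagger+y)^{-1}=1$ has a unique solution $y(z)>-s_1^2$, which is smooth in $z$. The maximizer in Eq. (2.2) is $g(z)^2=y(z)_+$. Hence $\partial_z\varphi$ is locally Lipschitz. Where $\mathrm{tr}(M_zM_z^\dagger)^{-1}>1$ we have

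$$
\rho(z)=\frac1\pi\,\partial_{\bar z}\,\mathrm{tr}\left[(RL)^{-1}M_z^\dagger\,(M_zM_z^\dagger+g(z)^2)^{-1}\right],
$$

and $\rho=0$ almost everywhere else. Thus $\rho$ is the formula of Ref. [1], with no limit taken.

For $f\in C_c^2(\mathbb C)$, its error in counting the eigenvalues $\lambda_i$ of $A$ is

$$
\mathcal E(f)=\sum_{i=1}^Nf(\lambda_i)-N\int f\rho\,d^2z .
$$

Note that the sum is not divided by $N$. Since $z-A=L(M_z-J)R$, Poisson's equation gives

$$
\mathcal E(f)=\frac1{4\pi}\int\nabla^2f(z)\,\mathcal R(z)\,d^2z,\qquad \mathcal R(z)=\ln|\det(M_z-J)|^2-N\varphi(z). \tag{2.3}
$$

Finally, let $t(z)\in[1,N+1]$ solve

$$
\frac1t+\sum_{i=1}^N\frac1{Ns_i(z)^2+t}=1. \tag{2.4}
$$

**Theorem 1.** *Assume (2.1). The following hold for all $N\ge2$, all $M$, all invertible $L,R$, all $z\in\mathbb C$ and all $f\in C_c^2(\mathbb C)$.*

*(a) If $J$ is proper, then $|\mathbb E\mathcal R(z)|\le C$ and $\mathbb E|\mathcal R(z)|\le C\sqrt{\ln 2t(z)}$. Consequently*

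$$
|\mathbb E\,\mathcal E(f)|\le C\|\nabla^2f\|_1,\qquad \mathbb E|\mathcal E(f)|\le C\sqrt{\ln N}\,\|\nabla^2f\|_1 .
$$

*(b) Without properness, and in particular for real $J$, we have $\mathbb E|\mathcal R(z)|\le C\ln 2t(z)$. Consequently*

$$
\mathbb E|\mathcal E(f)|\le C\ln N\,\|\nabla^2f\|_1 .
$$

The norm $\|\nabla^2f\|_1$ is unchanged by translations and dilations of $f$. Theorem 1 is therefore a local law: a bump of fixed shape, of any size and position, has small relative error once its predicted count is much larger than $\sqrt{\ln N}$, or $\ln N$ in case (b).

The logarithms disappear in the outlier region. If $N^{-1}\sum_{i>k}s_i(z)^{-2}\le\kappa<1$ on the support of $f$, then Eq. (2.4) gives $t(z)\le(k+1)/(1-\kappa)$ there, however small $s_1,\dots,s_k$ may be.

### B. Exact density for Gaussian disorder

Let $\omega_1,\dots,\omega_N$ be independent exponential variables of mean one.

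**Theorem 2.** *Let $J$ have independent proper complex Gaussian entries of variance $1/N$ and mean zero. For all $N$, all $M$, all invertible $L,R$, and $z$ not an eigenvalue of $M$,*

$$
\mathbb E\ln|\det(z-A)|^2=\ln|\det(z-M)|^2+\mathbb E\max_{g\ge0}\left[\sum_{i=1}^N\omega_i\ln\Big(1+\frac{g^2}{s_i(z)^2}\Big)-Ng^2\right]. \tag{2.5}
$$

*Moreover,*

$$
0\le\mathbb E\mathcal R(z)\le\mathbb P\Big(\frac1N\sum_i\frac{\omega_i}{s_i(z)^2}>1\Big)\le1, \tag{2.6}
$$

*and $|\mathbb E\,\mathcal E(f)|\le\|\nabla^2f\|_1/(8\pi)$ for all $f\in C_c^2(\mathbb C)$.*

The exact mean eigenvalue density is $(4\pi N)^{-1}$ times the Laplacian of Eq. (2.5). Replacing each $\omega_i$ by its mean gives $\rho$.

### C. Some specific examples

The unstructured ensemble already shows that the orders in Theorem 1 are optimal.

**Proposition 3.** *Let $M=0$ and $L=R=\mathbf 1$, and take suprema over $f\in C_c^2(\mathbb C)$ with $\|\nabla^2f\|_1=1$. As $N\to\infty$:*

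*(i) For proper complex Gaussian $J$, $\sup|\mathbb E\,\mathcal E(f)|\ge1/(16\pi)-o(1)$ and $\sup\mathbb E|\mathcal E(f)|\ge c\sqrt{\ln N}$.*

*(ii) For real Gaussian $J$, $\sup\mathbb E|\mathcal E(f)|\ge c\ln N$.*

In Sec. V we also show that an atom in the entry distribution can force an error of order $N$, for any deterministic prediction.

The next result describes outliers produced by one small singular value.

**Proposition 4.** *Let $J$ be proper complex Gaussian. Suppose that, locally uniformly on an open set $\Omega$,*

$$
Ns_1^2\to b(z),\qquad Ns_2^2\to\infty,\qquad \frac1N\sum_{i\ge2}s_i^{-2}\to\kappa(z),
$$

*where $b>0$ and $\kappa<1$ are continuous. Put $x=b(1-\kappa)$. As distributions on $\Omega$, the mean eigenvalue counting measure and $N\rho$ converge respectively to*

$$
\frac1{4\pi}\nabla^2\int_{x(z)}^\infty e^{-y}\,\frac{dy}y\qquad\text{and}\qquad\frac1{4\pi}\nabla^2\int_{x(z)}^\infty(1-y)_+\,\frac{dy}y .
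$$

The balanced Rajan–Abbott network has $L=R=\mathbf 1$ and $M=\mu\sqrt N\,\mathbf u\mathbf v^\dagger$, with orthonormal $\mathbf u,\mathbf v$ and fixed $\mu>0$. Outside a radius $r>1$, the two limit measures have masses

$$
\frac{2r^2-1}{r^2-1}\,e^{-x}\qquad\text{and}\qquad\frac{2r^2-1}{r^2-1}\,(1-x)_+,\qquad x=\frac{r^2(r^2-1)}{\mu^2}. \tag{2.7}
$$

The outliers of this model were characterized by Tao [23]; see also Ref. [19]. Equation (2.7) accounts for the observations of Ref. [1]. The two expressions agree to first order in $x$, but only the non-crossing one vanishes at a finite radius.

## III. Derivation of the exact formula

In this section and the next we put $B=\sqrt N M_z$ and $X=-\sqrt NJ$. Then

$$
\mathcal R(z)=\ln|\det(B+X)|^2-\Phi,\qquad\Phi=\max_{s\ge0}\left[\ln\det(BB^\dagger+s)-s\right]. \tag{3.1}
$$

Let $X$ be proper complex Gaussian. Write $\alpha_i=Ns_i^2>0$ and

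$$
W_s=\sum_i\frac{\omega_i}{\alpha_i+s}.
$$

By continuity we may assume that the $\alpha_i$ are distinct.

We use the classical eigenvalue distribution of the noncentral complex Wishart matrix [24]. The unordered eigenvalues $x_j$ of $(B+X)(B+X)^\dagger$ have density

$$
\frac1{N!}\det[k(\alpha_i,x_j)]\prod_{i<j}\frac{x_j-x_i}{\alpha_j-\alpha_i},\qquad k(\alpha,x)=e^{-\alpha-x}I_0(2\sqrt{\alpha x}). \tag{3.2}
$$

The kernel $k$ is the radial heat kernel of the plane. It acts on polynomials as $T=\exp(\partial_\alpha\,\alpha\,\partial_\alpha)$. Checking on monomials gives

$$
(T^{-1}\ell)(0)=\int_0^\infty e^{-s}\ell(-s)\,ds .
$$

Let $\ell_i$ be the Lagrange interpolation polynomials at the points $\alpha_i$. The polynomials $T^{-1}\ell_i$ have degree $N-1$ and are biorthogonal to the functions $k(\alpha_i,\cdot)$. The one-point function of Eq. (3.2) is therefore $\sum_ik(\alpha_i,x)(T^{-1}\ell_i)(x)$. At $x=0$ it equals

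$$
\int_0^\infty\sum_ie^{-\alpha_i-s}\prod_{j\ne i}\frac{\alpha_j+s}{\alpha_j-\alpha_i}\,ds=\int_0^\infty\mathbb P(W_s>1)\,ds,
$$

by the formula for the tail of a sum of independent exponential variables. For $Y=B+\sqrt\sigma X$, rescaling shows that the one-point function of $YY^\dagger$ at zero is

$$
n_\sigma=\sigma^{-2}\int_0^\infty\mathbb P(W_s>1/\sigma)\,ds .
$$

For $\eta>0$, the heat equation in the entries of $Y$ gives

$$
\partial_\sigma\,\mathbb E\ln\det(YY^\dagger+\eta)=\eta\,\mathbb E\left[\mathrm{Tr}(YY^\dagger+\eta)^{-1}\right]^2 .
$$

Expand the square as a double sum over eigenvalues. Their joint density is continuous, bounded and exponentially decaying, locally uniformly in $\sigma>0$. As $\eta\to0$, the diagonal terms thus tend to $n_\sigma$, and the others vanish at least as fast as $\eta\ln^2\eta$.

Integrate over $\sigma\in[\sigma_0,1]$, let $\eta\to0$, and then let $\sigma_0\to0$. The last limit is allowed because $\ln|\det Y|$ is continuous near $B$ and integrable against Gaussian weights. We obtain

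$$
\mathbb E\ln|\det(B+X)|^2=\ln|\det B|^2+\int_0^\infty\mathbb E(W_s-1)_+\,ds. \tag{3.3}
$$

Since $W_s$ decreases in $s$,

$$
\int_0^\infty(W_s-1)_+\,ds=\max_{s\ge0}\Big[\sum_i\omega_i\ln(1+s/\alpha_i)-s\Big].
$$

This proves Eq. (2.5). With all weights equal to one, the same identity gives $\Phi=\ln|\det B|^2+\int_0^\infty(\mathbb EW_s-1)_+\,ds$. Subtracting, we find

$$
\mathbb E\mathcal R(z)=\int_0^\infty\min\{\mathbb E(W_s-1)_+,\ \mathbb E(1-W_s)_+\}\,ds\ \ge0. \tag{3.4}
$$

The law of $W_s$ is that of $W_0$ tilted by $e^{-sW_0}$. Hence $\pi_s=\mathbb P(W_s>1)$ satisfies

$$
-\partial_s\pi_s=\mathrm{Cov}(1_{W_s>1},W_s)=(1-\pi_s)\,\mathbb E(W_s-1)_++\pi_s\,\mathbb E(1-W_s)_+. \tag{3.5}
$$

This is at least the integrand in Eq. (3.4). So $\mathbb E\mathcal R\le\pi_0$, which is Eq. (2.6). Finally, $\int\nabla^2f=0$, so in the average of Eq. (2.3) we may replace $\mathbb E\mathcal R$ by $\mathbb E\mathcal R-\frac12$. This gives the constant $1/(8\pi)$ and proves Theorem 2. ∎

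## IV. Derivation of the error bounds

We now assume only (2.1). By Eq. (2.3) and $t(z)\le N+1$, it suffices to prove the bounds on $\mathcal R(z)$.

We reveal the columns $x_j$ of $X$ in uniformly random order and update a prediction $\Psi$ for the log-determinant after each one. While the parameter $t$ is large, we control the drift of $\Psi$. Once $t$ is bounded, a separate argument controls the remaining error.

### A. Revealing one column

A *state* consists of an $m$-dimensional subspace $V\subset\mathbb C^N$, vectors $b_j\in V$ indexed by $m$ unrevealed columns, and a weight $\gamma>0$. Let $\Pi$ be the orthogonal projection onto $V$, and set

$$
D=\sqrt\gamma\,{\det}_V(b_j+\Pi x_j)_j,\qquad H=\sum_jb_jb_j^\dagger,
$$

$$
P(s)=\gamma\,{\det}_V(H+s),\qquad G(s)=(H+s)^{-1}.
$$

Inverses are taken on $V$ and extended by zero to $\mathbb C^N$. The initial state has $V=\mathbb C^N$ and $\gamma=1$, and its $b_j$ are the columns of $B$.

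Revealing $x=x_j$ produces the vector $y=b_j+\Pi x$, which is almost surely nonzero. The new state, marked by a superscript $+$, has $V^+=V\cap y^\perp$ and $\gamma^+=\gamma|y|^2$. Its vectors are the projections onto $V^+$ of the other $b_i$. This operation leaves $|D|$ unchanged.

For $s>0$ define

$$
G_j=(H-b_jb_j^\dagger+s)^{-1},\qquad p=1-b_j^\dagger Gb_j\in(0,1],\qquad v=Gb_j,\qquad K=pG_j .
$$

The Sherman–Morrison and Schur complement formulas give

$$
G_j=G+\frac{vv^\dagger}p,\qquad G^+=G_j-\frac{G_jyy^\dagger G_j}{y^\dagger G_jy}, \tag{4.1}
$$

$$
Q\equiv\frac{P^+}P=p\,y^\dagger G_jy=1-p+2\,\mathrm{Re}\,v^\dagger x+x^\dagger Kx. \tag{4.2}
$$

For each state, let $t\in[1,m+1]$ solve $\mathrm{Tr}\,G(t)+1/t=1$. It maximizes the concave function $\psi(s)=\ln[sP(s)]-s$. In the initial state it equals $t(z)$. We set

$$
\Psi=\ln P(t)-t,\qquad a=\mathrm{Tr}\,G(t)^2+t^{-2},\qquad S=t\sum_{k=1}^NG_{kk}(t)^2 .
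$$

Since $\|G(t)\|\le1/t$, we have $t^{-2}\le a\le t^{-1}$ and $S\le1$. The quantity $S$ will control the effect of the third and fourth moments of the entries.

The concave function $\ln P(s)-s$ has slope $-1/t$ at $t$, so

$$
\ln P(s)-s\le\Psi+1-s/t. \tag{4.3}
$$

In particular, $\Psi\le\Phi\le\Psi+1$ in the initial state.

### B. Estimates for one step

For a quantity $F$ depending on the revealed column, write $\Sigma[F]=\sum_j\mathbb E_{x_j}F$, the sum being over unrevealed columns. For a function of the state, write $\mathcal LF=\Sigma[F^+-F]$. Its mean change in one step is then $\mathcal LF/m$. Put $\delta=t^+-t$.

**Lemma 1.** *In every state with $t\ge2$, we have $t/2\le t^+\le2t$ and*

$$
\Sigma[\delta/t]=-1+O(t^{-c}),\qquad\Sigma[(\delta/t)^2]\le Ct^{-c}, \tag{4.4}
$$

$$
|\mathcal L\Psi|\le C,\qquad\Sigma[(\Psi^+-\Psi)^2]\le C, \tag{4.5}
$$

$$
\mathcal LS=-S+O(t^{-c}). \tag{4.6}
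$$

*If $J$ is proper, then also*

$$
|\mathcal L\Psi|\le C(\sqrt S+t^{-c}). \tag{4.7}
$$

*Proof.* Functions of $s$ are evaluated at $s=t$ unless indicated, and primes denote derivatives in $s$. Put $\beta=p/t$. The definitions and Eq. (4.1) give

$$
\Sigma[p]=t-1,\qquad\Sigma[vv^\dagger]=G-tG^2,\qquad|v|^2\le\|K\|\le\beta\le\frac1t,\qquad\|G_j\|_2\le2\sqrt a. \tag{4.8}
$$

Thus $\Sigma[\beta]\le1$ and $\Sigma[\beta^{1+c}]\le t^{-c}$. Also $\|K\|_2^2\le4\beta$ and $\mathbb EQ=1+|v|^2-\beta\ge\frac12$. By Eq. (A1), Lemma 2 of the Appendix applies to $Q$ with this $\beta$.

*Step 1: deterministic expansion.* By Eq. (4.1), $\Theta(s)=G^+(s)-G(s)$ is a difference of two positive semidefinite matrices, each of rank at most one and norm at most $1/s$. For $h=\ln Q$ we have $h'=\mathrm{Tr}\,\Theta$ and $h''=-\mathrm{Tr}\,\Theta(G^++G)$. Therefore

$$
|h'(s)|\le1/s,\qquad|h''(s)|\le4/s^2 .
$$

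It follows that $\mathrm{Tr}\,G^+(t/2)\ge\mathrm{Tr}\,G^+(t)\ge1-2/t$, so $t^+\ge t/2$. Exchanging the roles of the two states gives $t^+\le2t$.

Define

$$
u=h'(t),\qquad\theta=\frac{|h'(t)|+t|h''(t)|}{at}.
$$

Then $\theta\le5$ and $u^2/a\le|u|/(at)\le\theta$.

The function $\psi^+=\psi+h$ has slope $u$ at $t$ and slope zero at $t^+$. Its curvature is $-(\psi^+)''(s)=\mathrm{Tr}\,G^+(s)^2+s^{-2}$. At $t$ this equals $a-h''$. Both $a$ and $a-h''$ are at least $t^{-2}$, so they agree within a factor of five. On $[t/2,2t]$ the curvature is consequently comparable to $a$ and equals $a[1+O(\theta+|s-t|/t)]$. Integrating once and twice yields

$$
|\delta|\le Ct\theta,\qquad\frac\delta t=\frac u{at}+O(\theta^2),\qquad\psi^+(t^+)-\psi^+(t)=\frac{u^2}{2a}+O(\theta^2). \tag{4.9}
$$

Since $\Psi=\psi(t)-\ln t$, we obtain

$$
\Psi^+-\Psi=\ln Q+\frac{u^2}{2a}-\frac u{at}+O(\theta^2). \tag{4.10}
$$

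*Step 2: motion of $t$.* We have $p'=|v|^2$, $v'=-Gv$, and $\mathbb EQ(s)=1+p(\mathrm{Tr}\,G-1)+|v|^2$. Differentiation and Eq. (4.8) give

$$
\mathbb EQ'=-p\,\mathrm{Tr}\,G^2-\frac{|v|^2}t-2v^\dagger Gv=-pa+O(\beta/t), \tag{4.11}
$$

$$
\mathbb EQ''=\frac2t\,v^\dagger Gv-2|v|^2\,\mathrm{Tr}\,G^2+2p\,\mathrm{Tr}\,G^3+6|Gv|^2=O(pa/t).
$$

Differentiating $K=pG_j$ gives $\|K'\|_2+t\|K''\|_2\le C\beta\sqrt a$. Also $t|v''|\le2|Gv|$. Equation (A1) therefore implies

$$
\Sigma[\mathrm{Var}\,Q'+t^2\,\mathrm{Var}\,Q'']\le C\,\Sigma[|Gv|^2+\beta^2a]\le Ca/t. \tag{4.12}
$$

On the event $|Q-1|\le\frac12$ we have $\theta\le C(|Q'|+t|Q''|)/(at)$, because $h''=Q''/Q-u^2$ and $|u|\le1/t$. This event contributes at most

$$
\frac{C(ta^2+a/t)}{(at)^2}\le\frac Ct
$$

to $\Sigma[\theta^2]$. Its complement has probability at most $C\beta^{1+c}$. Hence

$$
\Sigma[\theta^2]\le Ct^{-c}. \tag{4.13}
$$

Summing the exact expression in Eq. (4.11), and using $\Sigma[|v|^2]=1-ta$, gives $\Sigma[Q']=-ta+O(a)$. Now $u=Q'-u(Q-1)$, and Cauchy–Schwarz gives $\Sigma[\theta|Q-1|]\le Ct^{-c}$. Thus

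$$
\Sigma\Big[\frac u{at}\Big]=-1+O(t^{-c}). \tag{4.14}
$$

Together with Eqs. (4.9) and (4.13), this proves Eq. (4.4).

*Step 3: drift of $\Psi$.* Decompose

$$
u+pa=(Q'-\mathbb EQ')+(\mathbb EQ'+pa)-u(Q-1).
$$

By Eqs. (4.11) and (4.12), each of the first two terms $F$ satisfies $\Sigma[F^2]/a\le C/t$. For the third, use Hölder's inequality with the exponent $\nu/2>1$ of the Appendix. Since $\theta\le5$ and $\mathbb E\theta^2\le Ct^{-c}$,

$$
\mathbb E[u^2(Q-1)^2]/a\le\mathbb E[\theta(Q-1)^2]\le C\beta t^{-c}.
$$

So $\Sigma[(u+pa)^2]/a\le Ct^{-c}$. As $a\Sigma[p^2]\le1$, we conclude that

$$
\Sigma\Big[\frac{u^2}{2a}\Big]=\frac a2\,\Sigma[p^2]+O(t^{-c}). \tag{4.15}
$$

Lemma 2 gives

$$
\Sigma[\ln Q]=\Sigma[|v|^2]-1-\tfrac12\Sigma[\mathrm{Var}\,Q]+O(t^{-c}).
$$

Since $\mathrm{Var}\,Q\le C\beta$, Eq. (4.10) now yields $|\mathcal L\Psi|\le C$. It also yields $|\Psi^+-\Psi|\le|\ln Q|+C\theta$, which proves the rest of Eq. (4.5).

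If $J$ is proper, expansion of Eq. (4.2) in the coordinates of $x$ gives

$$
\mathrm{Var}\,Q=2|v|^2+\|K\|_2^2+O\Big(\sum_kK_{kk}^2+\sum_k|v_k|K_{kk}\Big).
$$

From $K=pG+vv^\dagger$ we get $\|K\|_2^2=p^2a+O(\beta^2)$ and $\Sigma[\sum_kK_{kk}^2]\le2S+2/t$. By Cauchy–Schwarz,

$$
\Sigma[\ln Q]=-1-\frac a2\,\Sigma[p^2]+O(\sqrt S+t^{-c}). \tag{4.16}
$$

When Eqs. (4.14)–(4.16) are inserted in Eq. (4.10), all the leading terms cancel. This proves Eq. (4.7).

*Step 4: drift of $S$.* Put $w=G_jx$, so that $pG_jy=v+pw$. Equation (4.1) becomes

$$
Q\Theta=\frac{Q-1}p\,vv^\dagger-vw^\dagger-wv^\dagger-p\,ww^\dagger. \tag{4.17}
$$

We have $\mathbb E|w_k|^4\le C[(G_j^2)_{kk}]^2$, where $(G_j^2)_{kk}\le t^{-2}$ and $\mathrm{Tr}\,G_j^2\le4/t$. Writing $\mathrm{diag}$ for the vector of diagonal entries, we find

$$
\mathbb E\|Q\Theta\|_2^2\le C\beta/t,\qquad\mathbb E|\mathrm{diag}\,Q\Theta|^2\le C\beta/t^2 .
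$$

The event $Q<\frac12$ has probability at most $C\beta$, and always $\|\Theta\|_2\le2/t$. Hence

$$
\Sigma[\|\Theta\|_2^2]\le C/t,\qquad\Sigma[|\mathrm{diag}\,\Theta|^2]\le C/t^2. \tag{4.18}
$$

Matrix errors below are measured in $\|\cdot\|_2$. We have $|\mathbb EQ-1|\le p/t$ and $pG_j^2=pG^2+O(|v|^2/t)$. Averaging Eq. (4.17) therefore gives $\Sigma[Q\Theta]=-tG^2+O(1/t)$. Since $\Theta=Q\Theta-(Q-1)\Theta$, Eq. (4.18) and Cauchy–Schwarz give

$$
\Sigma[\mathrm{diag}\,\Theta]=-t\,\mathrm{diag}\,G^2+O(1/t). \tag{4.19}
$$

The resolvent identity, with Eq. (4.9) and $\|G^+(t)\|_2\le Ct^{-1/2}$, shows that

$$
G^+(t^+)-G(t)=\Theta-\delta G^2+O\big(\theta\|\Theta\|_2+\theta^2t^{-1/2}\big).
$$

Let $q=\mathrm{diag}\,G(t)$ and $q^+=\mathrm{diag}\,G^+(t^+)$. By Eqs. (4.4) and (4.19), the leading contributions of $\Theta$ and $\delta G^2$ to $\Sigma[q^+-q]$ cancel. Using $\|tG^2\|_2\le t^{-1/2}$ with Eqs. (4.13) and (4.18), we obtain

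$$
|\Sigma[q^+-q]|\le Ct^{-1/2-c},\qquad\Sigma[|q^+-q|^2]\le Ct^{-1-c}.
$$

Finally, $S=t|q|^2\le1$, so

$$
S^+-S=\frac\delta t\,S+2t\,q\cdot(q^+-q)+O(\theta^2+t|q^+-q|^2).
$$

Applying $\Sigma$ proves Eq. (4.6). ∎

### C. Summing the steps

Fix an exponent $c$ for which Lemma 1 holds. By Eq. (4.4) and Taylor's formula, we can choose $t_*\ge2$, depending only on $\epsilon$ and $C_0$, such that for $t>t_*$

$$
\mathcal L\ln t\le-\tfrac12,\qquad\mathcal Lt^{-c/2}\ge\tfrac c4\,t^{-c/2},\qquad\mathcal Lt^{-c}\le Ct^{-c}.
$$

Let $U=(S+t^{-c})^{1/2}$. Concavity of the square root and Eq. (4.6) give

$$
\mathcal LU\le\frac{\mathcal L(U^2)}{2U}\le-\frac U2+Ct^{-c/2}.
$$

Start from any state of dimension $m$, and use a subscript $n$ for values after $n$ steps. Let $n_*$ be the first $n$ with $t_n\le t_*$. We have $n_*\le m$, since $t=1$ in dimension zero. Define

$$
\mathcal I(F)=\mathbb E\sum_{n<n_*}\frac{F_n}{m-n},\qquad\text{so that}\qquad\mathbb EF_{n_*}-F_0=\mathcal I(\mathcal LF).
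$$

Apply this identity successively to $\ln t\ge0$, to $t^{-c/2}\in(0,1]$, and to $U\in(0,\sqrt2]$. The results are

$$
\mathcal I(1)\le2\ln t_0,\qquad\mathcal I(t^{-c/2})\le C,\qquad\mathcal I(U)\le C .
$$

Now split $\Psi_{n_*}-\Psi_0$ into its martingale part and its accumulated drift. By Eq. (4.5), the martingale has second moment at most $C\mathcal I(1)$. The drift has mean absolute value at most $\mathcal I(|\mathcal L\Psi|)$. This is at most $C\mathcal I(1)$ in general, and at most $C\mathcal I(U)$ in the proper case by Eq. (4.7). Thus

$$
\mathbb E|\Psi_{n_*}-\Psi_0|\le C\ln2t_0, \tag{4.20}
$$

and, for proper $J$,

$$
|\mathbb E\Psi_{n_*}-\Psi_0|\le C,\qquad\mathbb E|\Psi_{n_*}-\Psi_0|\le C\sqrt{\ln2t_0}. \tag{4.21}
$$

### D. States with bounded $t$

It remains to prove

$$
\mathbb E\big|\ln|D|^2-\Psi\big|\le C\qquad\text{whenever }t\le t_*. \tag{4.22}
$$

Such a state can still have arbitrarily many unrevealed columns.

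Expand $D=\sum_ID_I$, where $D_I$ uses $\Pi x_j$ for $j\in I$ and $b_j$ for $j\notin I$. These terms are orthogonal in $L^2$. The determinant of $k$ independent isotropic vectors in $\mathbb C^k$ has mean square $k!$. So $\mathbb E|D_I|^2$ is $\gamma|I|!$ times the Gram determinant of $(b_j)_{j\notin I}$. It follows that

$$
Z\equiv\mathbb E|D|^2=\int_0^\infty e^{-s}P(s)\,ds,\qquad Y\equiv\sum_I|I|\,\mathbb E|D_I|^2=\int_0^\infty(s-1)e^{-s}P(s)\,ds .
$$

The first identity is familiar in the Gaussian case [25]. We claim that

$$
e^\Psi\le Z\le te^{\Psi+1},\qquad\frac t6\le\frac{Y+Z}Z\le e\,t^2. \tag{4.23}
$$

The first inequality holds because $P$ is nondecreasing, and the upper bounds then follow from Eq. (4.3). For the remaining bound, the logarithm of $e^{-s}P(s)$ has slope at least $-1/t$ on $(0,t]$. Its mass on $[t/2,t]$ is thus at least $e^{-1/2}$ times its mass on $[0,t/2]$. At least a third of the total mass therefore lies above $t/2$.

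As columns are revealed, $Z_n$ is the martingale of conditional expectations of $|D|^2$. Moreover $Y=\sum_jY^{(j)}$, where $Y^{(j)}=\mathbb E|D-\mathbb E_{x_j}D|^2$. Revealing column $j$ removes its term and preserves the means of the others. Hence $Y_n$ is a supermartingale with

$$
\mathbb EY_n=(1-n/m)\,Y_0. \tag{4.24}
$$

Since $D$ is affine in $x_j$, the ratio $Z^+/Z$ has the form $|Tx_j+b|^2$, with mean one and $\|T\|_2^2=Y^{(j)}/Z\le1$. Equation (A1) and Lemma 2 give

$$
-\mathbb E\ln(Z^+/Z)\le CY^{(j)}/Z. \tag{4.25}
$$

In particular, $\Gamma=\ln Z-\mathbb E\ln|D|^2$ lies in $[0,Cm]$. Let $\Lambda$ be its supremum over states in $\mathbb C^N$ with $t\le t_*$. We know that $\Lambda$ is finite, and we now bound it independently of $N$.

Starting from any state and stopping at $n_*$, Eqs. (4.20) and (4.23) give

$$
\Gamma\le\Lambda+C\ln2t. \tag{4.26}
$$

Next start from a state with $t_0\le t_*$, so that $Y_0\le CZ_0$. Let $\mathcal A$ be the event that $Z_n>Z_0/2$ for all $n\le m$. Let $\tau=m$ on $\mathcal A$, and otherwise let $\tau$ be the first $n$ with $Z_n\le Z_0/2$. By Eqs. (4.24) and (4.25),

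$$
\ln Z_0-\mathbb E\ln Z_\tau\le C\sum_{n<m}\frac{\mathbb EY_n}{(m-n)Z_0}\le C .
$$

Equation (4.23) and Jensen's inequality then give

$$
\mathbb E\ln t_\tau\le\ln6+\ln(Y_0+Z_0)-\mathbb E\ln Z_\tau\le C .
$$

On $\mathcal A$ all columns have been revealed at time $\tau$, so $\Gamma_\tau=0$. On its complement we use Eq. (4.26). Therefore

$$
\Gamma_0=\ln Z_0-\mathbb E\ln Z_\tau+\mathbb E\Gamma_\tau\le C+[1-\mathbb P(\mathcal A)]\,\Lambda. \tag{4.27}
$$

We need a lower bound on $\mathbb P(\mathcal A)$. Optional stopping gives $\mathbb E[|D|^21_{\mathcal A}]\ge Z_0/2$. Let $D_{\le k}=\sum_{|I|\le k}D_I$. Then

$$
\mathbb E|D-D_{\le k}|^2\le Y_0/k,\qquad(\mathbb E|D_{\le k}|^4)^{1/4}\le C^k\sqrt{Z_0}.
$$

The second bound is Bonami's inequality for a multi-affine polynomial of degree at most $k$. It follows by induction on the variables from $\mathbb E|\alpha+\xi\alpha'|^4\le(|\alpha|^2+C|\alpha'|^2)^2$ and Minkowski's inequality. Hölder's inequality now gives

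$$
\sqrt{Z_0/2}\le\sqrt{Y_0/k}+C^k\sqrt{Z_0}\;\mathbb P(\mathcal A)^{1/4}.
$$

Choosing $k$ to be a large constant shows that $\mathbb P(\mathcal A)\ge c_1>0$, with $c_1$ depending only on $\epsilon$ and $C_0$. Taking the supremum in Eq. (4.27) yields $\Lambda\le C+(1-c_1)\Lambda$. Hence $\Lambda\le C$.

The variable $|D|^2/Z$ has mean one, so the positive part of its logarithm has mean at most one. Thus $\mathbb E\big|\ln(|D|^2/Z)\big|\le2+\Lambda$ when $t\le t_*$. With Eq. (4.23), this proves Eq. (4.22).

Returning to the initial state, write

$$
\mathcal R(z)=(\ln|D|^2-\Psi_{n_*})+(\Psi_{n_*}-\Psi_0)+(\Psi_0-\Phi).
$$

The first term has bounded mean absolute value, by Eq. (4.22) applied conditionally at time $n_*$. The second is controlled by Eqs. (4.20) and (4.21). The third lies in $[-1,0]$. This proves Theorem 1. ∎

## V. Calculations for the specific examples

### A. The unstructured ensemble

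Let $\chi$ be a smooth radial probability density supported in $1\le|z|\le2$, and put $\chi_r(z)=r^{-2}\chi(z/r)$. For large $r$ there is a smooth compactly supported $f$ with $\nabla^2f=\chi_{1/r}-\chi_r$, and $\|\nabla^2f\|_1=2$.

For fixed $N$, $\mathcal R$ is almost surely continuous at zero and vanishes at infinity. So $4\pi\mathcal E(f)\to\mathcal R(0)$ as $r\to\infty$. By Fatou's lemma, the supremum of $\mathbb E|\mathcal E(f)|$ in Proposition 3 is at least $\mathbb E|\mathcal R(0)|/(8\pi)$. In the complex case, $\mathbb E\mathcal R$ is continuous and vanishes at infinity by Eq. (2.6). The supremum of $|\mathbb E\,\mathcal E(f)|$ is thus at least $\mathbb E\mathcal R(0)/(8\pi)$.

Here $\mathcal R(0)=\ln|\det X|^2-N\ln N+N$. In the complex case, $|\det X|^2$ is a product of independent gamma variables of shapes $1,\dots,N$. Consequently

$$
\mathbb E\mathcal R(0)=N\Big(\sum_{k\le N}\frac1k-\gamma_{\rm E}-\ln N\Big)\to\frac12,
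$$

where $\gamma_{\rm E}$ is Euler's constant. By Lyapunov's theorem, $\mathcal R(0)/\sqrt{\ln N}$ is asymptotically standard normal. This proves (i).

In the real case the factors are $\chi^2$ variables with $k=1,\dots,N$ degrees of freedom. Their logarithms have means $\ln k-1/k+O(k^{-2})$. Hence $\mathbb E\mathcal R(0)=-\frac12\ln N+O(1)$, which proves (ii). ∎

### B. A feedforward chain with one random link

Suppose that the entries of $\sqrt NJ$ have a fixed law with an atom at $w$, of mass $p\in(0,1)$. In terms of the coordinate vectors $e_i$, take

$$
M=\sum_{i<N}e_ie_{i+1}^\dagger-w\,e_Ne_1^\dagger,\qquad L=\sqrt N\,e_Ne_1^\dagger,\qquad R=e_1e_1^\dagger .
$$

Then $\det(z-A)=z^N-(\sqrt NJ_{11}-w)$. Let $f$ be supported in $|z|<\frac12$, with $f(0)=1$. The count $\sum_if(\lambda_i)$ equals $N$ with probability at least $p$, and equals zero with probability tending to $1-p$. Every deterministic prediction therefore has mean absolute error at least of order $N$. By continuity, the same holds when $L$ and $R$ are replaced, for each $N$, by sufficiently close invertible matrices.

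### C. Outliers

Under the hypotheses of Proposition 4, $\ln|\det M_z|^2$ is harmonic near each compact subset of $\Omega$ for large $N$. It suffices to find the locally uniform limit of the integral in Eq. (3.3).

The hypotheses give $W_s\to\omega_1/(b+s)+\kappa$ in $L^2$, uniformly on compact sets of $(z,s)$. For large $s_0$ and $N$, the mean of $W_{s_0}$ is bounded away from one from below, and its variance is at most $1/s_0$. By Eq. (3.5), the integral over $s>s_0$ is at most $\mathbb P(W_{s_0}>1)$. This is uniformly small by Chebyshev's inequality. The limit is therefore

$$
\int_0^\infty\frac{e^{-(1-\kappa)(b+s)}}{b+s}\,ds=\int_x^\infty e^{-y}\,\frac{dy}y .
$$

With all $\omega_i$ equal to one, the limit is instead $\int_x^\infty(1-y)_+\,dy/y$. Taking Laplacians proves Proposition 4. ∎

For the balanced network, $N-2$ singular values of $z-M$ equal $|z|$. The squares of the other two have product $|z|^4$ and sum $2|z|^2+\mu^2N$. The hypotheses thus hold on $|z|>1$, with $b=|z|^4/\mu^2$ and $\kappa=|z|^{-2}$. For either limiting radial potential $F$, the mass outside radius $r$ is $-rF'(r)/2$. This gives Eq. (2.7).

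## VI. Conclusions

Under assumption (2.1), the non-crossing formula for the eigenvalue density of $M+LJR$ can be used at finite $N$ for every $M$ and all invertible $L,R$. For proper complex disorder, it predicts smoothed mean counts to within a bounded number of eigenvalues. For a single sample the optimal uniform error is of order $\sqrt{\ln N}$, and for real disorder it is of order $\ln N$. In the complex Gaussian case, exponential weights account for the entire correction to the mean.

We have bounded the order-one correction for non-Gaussian entries but have not identified it. We also leave open whether four moments suffice, and the best Gaussian constant, which lies between $1/(16\pi)$ and $1/(8\pi)$.

## Appendix: Logarithms of random quadratic forms

Let $x$ have independent coordinates satisfying (2.1), and put $\nu=2+\epsilon/2$. We use the standard bound

$$
\big(\mathbb E|2\,\mathrm{Re}\,v^\dagger x+x^\dagger Kx-\mathrm{Tr}\,K|^\nu\big)^{1/\nu}\le C(|v|+\|K\|_2) \tag{A1}
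$$

for deterministic $v$ and $K$. It follows from Rosenthal's inequality and Lemma B.26 of Ref. [26].

**Lemma 2.** *Let $Q=|Tx+b|^2$, with $T$ and $b$ deterministic. Suppose that $\mathbb EQ\ge\frac12$ and $\mathbb E|Q-1|^\nu\le C\beta^{\nu/2}$ for some $\beta\in[0,1]$. Then*

$$
\mathbb P(|Q-1|>\tfrac12)\le C\beta^{1+c},\qquad\mathbb E\ln^2Q\le C\beta,
$$

$$
\mathbb E\ln Q=\mathbb E(Q-1)-\tfrac12\mathbb E(Q-1)^2+O(\beta^{1+c}).
$$

*Proof.* We first bound small-ball probabilities, by the dichotomy used in Lemma 2.2 of Ref. [9]. Let $\ell=\sum_kc_kx_k$ with $\sum_k|c_k|^2=1$, and let $0<\eta\le1$. If some $|c_k|\ge\sqrt\eta$, condition on the other coordinates and use (2.1). Otherwise, apply the Berry–Esseen theorem to the real or imaginary part of $\ell$, choosing one with variance at least $\frac12$. Either way,

$$
\sup_w\mathbb P(|\ell-w|\le\eta)\le C\eta^{\epsilon/2}.
$$

Now let $\ell$ be affine, with $\mathbb E|\ell|^2=1$. If its linear part has norm at least $\sqrt\eta$, use the preceding bound. Otherwise use Chebyshev's inequality. This gives $\mathbb P(|\ell|\le\eta)\le C\eta^{\epsilon/4}$.

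The variable $Q/\mathbb EQ$ is a convex combination of such $|\ell|^2$, and $y\mapsto(-\ln y)_+^k$ is convex for $k\ge1$. Every moment of $(-\ln Q)_+$ is therefore bounded uniformly in $T$ and $b$.

Markov's inequality gives $\mathbb P(|Q-1|>\frac12)\le C\beta^{\nu/2}$. Since $\nu>2$, Hölder's inequality then gives

$$
\mathbb E[(1+\ln^2Q)\,1_{Q<1/2}]\le C\beta^{1+c}.
$$

For $Q\ge\frac12$ we have $|\ln Q|\le C|Q-1|$ and $|\ln Q-(Q-1)+\frac12(Q-1)^2|\le C|Q-1|^\nu$. Taking expectations completes the proof. ∎
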